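# THE ASYMPTOTICALLY EXACT NUMBER OF JITTERED SAMPLES FOR SPARSE REAL FOURIER SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-negative combination of $q$ cosines can be recovered by linear programming from $2q+1$ regular samples, however close its frequencies are. We determine what this count becomes when the sampling instants are irregular.

The schemes we consider start at $t=0$ and keep pace with a unit clock. They include every such scheme with gaps at most 1, and every one with a single instant in each cell $(j-1,j]$. If the active frequencies are at most $\sigma<\pi$, the worst-case number of noiseless samples is
$$\Big(\max\Big\{2,\frac{\pi}{\pi-\sigma}\Big\}+o(1)\Big)q,\qquad q\to\infty,$$
whatever the dictionary of frequencies in $[0,\pi)$. The same count governs uniqueness among signed $q$-sparse combinations with frequencies at most $\sigma$. Arbitrarily small jitter already produces the worst case.

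These results rest on an exact criterion that reduces irregular sampling of real exponential sums to the existence of a polynomial with positive coefficients and prescribed roots.

## 1. INTRODUCTION

Let $A$ be the $(n,m)$ real Fourier matrix with columns
$$s(\omega)=[\cos\omega t_0\ \ \cos\omega t_1\ \ \dots\ \ \cos\omega t_{n-1}]^T,\qquad\omega\in\Omega,\tag{1}$$
where $\Omega$ is a set of $m$ frequencies in $[0,\pi)$. Let $b=Ax_o$, where $x_o\ge0$ has $q$ non-zero components. For $t_j=j$, Fuchs [1] proved that $x_o$ is the only feasible point of
$$\min_x\ \mathbf 1^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge0\tag{LP+}$$
as soon as $n\ge2q+1$; see also [2]. Neither $m$ nor the spacing of the frequencies matters. The proof multiplies polynomials, and so requires exactly regular instants.

Here we remove that requirement. A non-decreasing sequence $(z_j)$ will be called *admissible* if
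$$z_k-z_j\le k-j+1\qquad\text{for all }j<k.\tag{2}$$
A *scheme* is an admissible sequence $0=t_0<t_1<\dots<t_{n-1}$ with $t_j\le j$. Both conditions hold if all gaps are at most 1. They also hold if $t_j\in(j-1,j]$ for $j\ge1$, in which case some gaps may be close to 2.

For $0<\sigma<\pi$ we define two worst-case sample counts.

- $N_+(q,\sigma)$ is the least $n$ such that, for every scheme and every $\Omega$, each $x_o\ge0$ with at most $q$ active frequencies, all at most $\sigma$, is the only feasible point of (LP+).
- $N_\pm(q,\sigma)$ is the least $n$ such that, for every scheme and every $\Omega\subset[0,\sigma]$, the matrix $A$ is injective on real vectors with at most $q$ non-zero components.

Put
$$w(\omega)=\max\Big\{2,\frac{\pi}{\pi-\omega}\Big\}.$$

**Theorem 1:** For fixed $\sigma\in(0,\pi)$,
$$\lim_{q\to\infty}\frac{N_+(q,\sigma)}q=\lim_{q\to\infty}\frac{N_\pm(q,\sigma)}q=w(\sigma).\tag{3}$$
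Moreover, the following hold for every $\varepsilon>0$.

(a) There is a constant $C(\sigma,\varepsilon)$ such that, for every scheme, an $x_o\ge0$ with active frequencies $\omega_1,\dots,\omega_q\le\sigma$ is the only feasible point of (LP+) whenever
$$n\ge\sum_{k=1}^q\big(w(\omega_k)+\varepsilon\big)+C(\sigma,\varepsilon).$$

(b) The limits (3) are unchanged if one allows only schemes for which $\max_j|t_j-jh|\le\varepsilon$ for some $h\in[1-\varepsilon,1]$.

(c) If $\sigma<\pi/2$, then $N_+=2q+1$ and $N_\pm=2q$ for every $q\ge1$. □

For $\sigma=0.9\pi$, for instance, a perfect clock needs two samples per component. A clock with arbitrarily small jitter needs ten in the worst case, even though the instants are known exactly. Ten are asymptotically enough for every scheme.

Earlier work leaves this question open in the following way. The result of [1] extends to Chebyshev systems [3, 4], but we shall see that the functions $\cos\omega t_j$ need not form one. For arbitrary instants, the classical tool is the bound of Pólya and Szegő [5, Part III, Problem 206.2]: a sum of $k$ exponentials with frequencies in $[-\sigma,\sigma]$ has at most $k-1+\sigma L/\pi$ zeros in an interval of length $L$. Zero counts of this kind underlie the work on irregularly sampled systems in [6, 7]. The Pólya–Szegő bound gives $N_\pm\le2\pi q/(\pi-\sigma)+O(1)$, which is twice the true value for $\sigma\ge\pi/2$. It gives no bound on $N_+$, because a competitor in (LP+) may have any number of components. The recovery guarantees of [8] require separated frequencies and random subsets of a regular grid, and [9] studies rank conditions for thinned regular arrays.

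Our main tool is a comparison between irregular and regular sampling (Section 2). It reduces the problem to a question that goes back to Poincaré [10]: what is the least degree of a multiple of a given polynomial whose coefficients are all positive? Sections 3 and 4 apply it to Vandermonde and real Fourier matrices, and Section 5 proves Theorem 1.

## 2. A POSITIVITY CONDITION FOR INTERPOLATION

We identify non-decreasing sequences with multisets, and write $Z\pm z$ for the addition or removal of one copy of $z$. Vanishing on a multiset is understood with multiplicities.

**Lemma 1:** Let $z_1\le\dots\le z_\ell$ be admissible.

(i) The sequence stays admissible when points of $[z_1,z_\ell]$ are added to it.

(ii) The points $y_0=z_1$ and $y_j=\max_{j\le k\le\ell}(z_k-k+j)$ satisfy
$$y_0\le z_1\le y_1\le\dots\le z_\ell\le y_\ell,\qquad y_{j+1}-y_j\le1.$$

*Proof:* Condition (2) says that every open interval $(a,b)\subset[z_1,z_\ell]$ contains at least $b-a-2$ terms. This gives (i). In (ii), the definition gives $y_j\ge z_j$ and $y_j\ge y_{j+1}-1$ for $j\ge1$. The inequalities $y_j\le z_{j+1}$ and $y_1\le z_1+1$ follow from (2). □

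Let $P(x)=\sum p_jx^j$ be a real polynomial of degree $\ell\ge1$ with no root in $[0,\infty)$. Each root can be written uniquely as $-e^\lambda$ with $|\operatorname{Im}\lambda|<\pi$. We call these $\lambda$ the *exponents* of $P$. Let $V(P)$ be the space of real functions in the span of the $t^ke^{\lambda t}$, with $k$ less than the multiplicity of the root. It has dimension $\ell$ and is invariant under translation and differentiation. If $Q$ divides $P$, then $V(Q)\subset V(P)$.

Distinct exponents have distinct exponentials. Hence the values at $0,\dots,\ell-1$ are independent linear forms on $V(P)$, and up to a factor the only relation among the values at $0,\dots,\ell$ is
$$\sum_{j=0}^{\ell}(-1)^jp_jf(j)=0.\tag{4}$$

Take the basis $\varphi_1,\dots,\varphi_\ell$ of $V(P)$ whose Wronskian matrix at 0 is the identity, and set
$$\Delta_P(Z)=\frac{\det[\varphi_a(z_j)]}{\prod_{j<k}(z_k-z_j)},$$
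extended to repeated points by divided differences. This function is symmetric and analytic in $Z$, and continuous in $(P,Z)$. Translating $Z$ multiplies it by a positive number. It is zero exactly when some non-zero $f\in V(P)$ vanishes on $Z$, and we then call $Z$ *singular*.

We call $P$ *positive* if all of $p_0,\dots,p_\ell$ are strictly positive.

**Theorem 2:** If $P$ is positive of degree $\ell$, then $\Delta_P(Z)>0$ for every admissible $Z$ with $\ell$ terms. □

*Proof:* Let $\mathcal A$ be the set of these sequences. Let $\mathcal A_1\subset\mathcal A$ consist of those whose gaps are at most 1, except possibly for one gap of at most 2. Both sets are compact up to translation.

The positive polynomials of degree $\ell$ form a convex set. Those that satisfy the theorem form an open subset. This subset contains $(1+x)^\ell$, for which $\Delta$ is a positive constant. It is enough to show that it is also relatively closed. We therefore assume that $P$ is positive and that
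$$\Delta=\Delta_P\ge0\quad\text{on }\mathcal A,\tag{5}$$
and prove that the inequality is strict. Write $V=V(P)$.

*Step 1: gaining a zero.* Let $Z\in\mathcal A_1$ be singular. If $Z$ has a gap equal to 2, its *core* is the longest run of consecutive terms that contains this gap and whose other gaps all equal 1. Otherwise its core is empty. Equality in (2) occurs only for two core terms on opposite sides of the long gap. Call a point of $Z$ *free* unless it has multiplicity one and lies in the core.

To a sub-multiset $Y\subset Z$ attach the forms $f\mapsto f^{(k)}(y)$, with $k$ less than the multiplicity of $y$ in $Y$. A *circuit* is a minimal $Y$ whose forms are dependent on $V$. Circuits exist because $Z$ is singular. The core consists of at most $\ell$ out of $\ell+1$ consecutive points of a translate of $\mathbb Z$. No coefficient in (4) vanishes, so the forms of the core are independent. Hence every circuit contains a free point.

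We claim that *if $z$ is a free point belonging to a circuit $Y$, then some non-zero $f\in V$ vanishes on $Z+z$.*

The forms of $Y-z$ are independent. Keep those points fixed, and move the terms of $Z-Y$ slightly, one at a time, towards the long gap (in either direction if there is no core). Non-zero elements of $V$ have isolated zeros. The moves can therefore be chosen arbitrarily small and such that the resulting multiset $X$ of $\ell-1$ points has independent forms.

For $t$ close to $z$, on either side, $X+t$ is admissible. Indeed, the strict inequalities in (2) survive small moves. The equalities are not violated because, $z$ being free, every core point has a copy that has not moved away from the long gap.

By (5), $\Delta(X+t)\ge0$ near $t=z$. It vanishes at $t=z$ because $X+z\supset Y$, so this zero is at least double. Now
$$F(t)=\Delta(X+t)\prod_{x\in X}(t-x)$$
is a non-zero multiple of the determinant whose first rows are the forms of $X$ applied to the $\varphi_a$ and whose last row is $(\varphi_a(t))$. Thus $F$ is a non-zero element of $V$ that vanishes on $X+z+z$. Normalize $F$, let the moves tend to zero, and take a convergent subsequence. This proves the claim.

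*Step 2: $\Delta>0$ on $\mathcal A_1$.* Suppose not. As in the theory of disconjugate equations [11], take a singular $Z\in\mathcal A_1$ of least length $z_\ell-z_1$. This length is positive, since no non-zero element of $V$ has a zero of order $\ell$. Among such $Z$, take one with the fewest terms at its two endpoints, and call it extremal.

Every circuit of an extremal $Z$ contains all copies of both endpoints. Otherwise an unused copy could be moved slightly inwards. The result would be singular and in $\mathcal A_1$, contradicting extremality.

Take a circuit and a free point $z$ in it. By Step 1, both $Z+z-z_1$ and $Z+z-z_\ell$ are singular, and both lie in $\mathcal A_1$. If $z_1<z<z_\ell$, this contradicts extremality. So $z$ is an endpoint, say $z=z_1$; the other case is symmetric.

Then $Z+z-z_\ell$ is either shorter than $Z$ or extremal again. In the latter case $z$ is multiple, hence free, and belongs to every circuit. We can repeat the operation until no copy of the right endpoint remains. This produces a shorter singular sequence, a contradiction.

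*Step 3: $\Delta>0$ on $\mathcal A$.* By compactness, $\Delta>0$ on the dilated set $h\mathcal A_1$ for some $h>1$. Let $y_0<\dots<y_\ell$ have gaps at most $h$. Deleting any one point leaves an element of $h\mathcal A_1$. Cramer's rule therefore gives numbers $a_j>0$, unique up to a common factor, such that
$$\sum_{j=0}^{\ell}(-1)^ja_jf(y_j)=0\qquad\text{for all }f\in V.\tag{6}$$

Suppose that a non-zero $f\in V$ vanishes on $Z\in\mathcal A$. By Lemma 1(i), we may replace $Z$ by the first $\ell$ zeros of $f$ in $[z_1,z_\ell]$. We split multiple zeros by the classical backward heat flow
$$f_\epsilon=\sum_{k\ge0}\frac{(-\epsilon)^k}{k!}f^{(2k)}\in V.$$
At a zero $z$ of order $k$, the function $\epsilon^{-k/2}f_\epsilon(z+s\sqrt\epsilon)$ converges locally uniformly, as $\epsilon\downarrow0$, to a rescaled Hermite polynomial of degree $k$. So $z$ splits into $k$ simple real zeros.

For small $\epsilon$, we can now move the points of Lemma 1(ii) slightly to obtain $y_0<\dots<y_\ell$, with gaps at most $h$, at which $f_\epsilon$ strictly alternates in sign. This contradicts (6). □

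In particular, (6) holds for every positive $P$ and all $y_0<\dots<y_\ell$ with gaps at most 1.

## 3. THE VANDERMONDE MATRIX CASE

### 3.1. Necessary and sufficient condition for uniqueness

Let $Q$ be a non-constant real polynomial with no root in $[0,\infty)$, and define
$$\delta(Q)=\text{the least degree of a positive polynomial divisible by }Q.$$
This number is finite, by (7) below. Products of positive polynomials are positive, so $\delta(Q_1Q_2)\le\delta(Q_1)+\delta(Q_2)$. Multiplication by $1+x$ gives positive multiples of $Q$ of every degree above $\delta(Q)$.

**Theorem 3:** The following are equivalent.

(i) No non-zero $f\in V(Q)$ vanishes on an admissible multiset of $n$ points.

(ii) $n\ge\delta(Q)$. □

*Proof:* Under (ii), take a positive multiple $P$ of degree $n$. Then $V(Q)\subset V(P)$, and Theorem 2 gives (i).

For the converse, let
$$W=\{((-1)^jf(j))_{j=0}^n:\ f\in V(Q)\}.$$
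A vector $(p_j)$ is orthogonal to $W$ exactly when $Q$ divides $\sum p_jx^j$. If $n<\delta(Q)$, then $W^\perp$ contains no strictly positive vector. By linear programming duality (Stiemke's lemma), $W$ contains a non-zero non-negative vector, coming from some $f$. For $\epsilon>0$, the function $f(t)+\epsilon\cos\pi t$ has a zero in each interval $(j-1,j)$, $1\le j\le n$. Letting $\epsilon\to0$, we find that $f$ vanishes on a multiset with $z_j\in[j-1,j]$. This multiset is admissible. □

### 3.2. Comments

• If $Q$ has simple roots, Theorem 3 shows that the generalized Vandermonde matrix $[e^{\lambda_kz_j}]$ has full column rank for any $n\ge\delta(Q)$ distinct admissible instants. Condition (ii) involves no instants and is a linear feasibility problem.

• The classical bound on $\delta$ is obtained factor by factor. A real exponent gives the positive factor $x+e^\lambda$. A pair $\gamma\pm i\omega$ with $0<\omega<\pi$ gives roots $\zeta,\bar\zeta$ with $\arg\zeta=\pi-\omega$. For $r=\lfloor\pi/(\pi-\omega)\rfloor+1$, the angular gaps between $1,\zeta,\dots,\zeta^r$ around the origin are all less than $\pi$. Some strictly positive combination of these numbers is therefore zero. Counting with multiplicities,
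$$\delta(Q)\le\#\{\text{real exponents}\}+\sum_{\text{pairs}}\Big(\Big\lfloor\frac{\pi}{\pi-\omega}\Big\rfloor+1\Big).\tag{7}$$

• This gives an irregular counterpart of the realization argument in [1]. Let $r\ge2$ be an integer. Consider real, strictly proper, continuous-time systems of order at most $q$ whose poles satisfy $|\operatorname{Im}\lambda|<\pi(1-1/r)$, with arbitrary damping. The difference of two impulse responses lies in a space with $\delta\le rq$. Hence $rq$ admissible samples of the impulse response determine the transfer function within this class.

## 4. THE REAL FOURIER MATRIX CASE

### 4.1. Sufficient condition for recovery

For frequencies in $[0,\pi)$, write
$$F_\omega(x)=x^2+2x\cos\omega+1,\qquad\delta(\omega_1,\dots,\omega_q)=\delta\Big(\prod_kF_{\omega_k}\Big).$$
The exponents of $F_\omega$ are $\pm i\omega$.

**Theorem 4:** Let $A$ be the matrix (1), for any scheme and any finite $\Omega\subset[0,\pi)$. Let $x_o\ge0$ have active frequencies $\omega_1,\dots,\omega_q$, with $q\ge1$. If
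$$n\ge\delta(\omega_1,\dots,\omega_q)+1,$$
then $x_o$ is the only solution of $\{Ax=Ax_o,\ x\ge0\}$. □

We need two lemmas. The first combines Descartes' rule with the argument principle, a method familiar from [12, 13].

**Lemma 2:** If $a_j>0$ and $y_0<\dots<y_\ell$ have gaps at most 1, then $G(\lambda)=\sum_j(-1)^ja_je^{\lambda y_j}$ has at most $\ell$ zeros, counted with multiplicity, in $|\operatorname{Im}\lambda|<\pi$.

*Proof:* The zeros have bounded real parts. Take $c\in(0,\pi)$ such that there is none on $\operatorname{Im}\lambda=\pm c$. Let $\Theta$ be the change of $\arg G(s+ic)$ as $s$ runs from $-\infty$ to $\infty$. The number $N$ of zeros in $|\operatorname{Im}\lambda|<c$ satisfies
$$2\pi N=2c(y_\ell-y_0)-2\Theta.$$

We have $G(s+ic)=\sum a_je^{i\gamma_j}e^{sy_j}$, where the numbers $\gamma_j=cy_j-\pi j$ decrease. By Descartes' rule, for almost every $\phi$ the function $\operatorname{Im}(e^{-i\phi}G(s+ic))$ has at most as many real zeros as $\phi+\pi\mathbb Z$ has points in $[\gamma_\ell,\gamma_0]$. It vanishes each time the argument of $G$ meets $\phi+\pi\mathbb Z$. Integration over $\phi\in[0,\pi)$ gives
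$$|\Theta|\le\gamma_0-\gamma_\ell=\pi\ell-c(y_\ell-y_0).$$
Thus $N\le\ell$, and we let $c\to\pi$. □

The second lemma carries the squared polynomial of [1] over to irregular instants.

**Lemma 3:** Let $r\ge\delta(\omega_1,\dots,\omega_q)$, and let $0=y_0<\dots<y_r$ have gaps at most 1. There are $a_j>0$ such that
$$g(\omega)=\sum_{j=0}^r(-1)^ja_j\cos\omega y_j$$
is non-negative on $[0,\pi]$ and vanishes at every $\omega_k$.

*Proof:* Let $P$ be a positive multiple of $\prod F_{\omega_k}$ of degree $r$. Then $P^\sharp(x)=x^rP(x)P(1/x)$ is positive of degree $2r$. Its exponents are symmetric under $\lambda\mapsto-\lambda$, and its roots on the unit circle have even multiplicity.

Put $y_{-j}=-y_j$. By (6), there are unique $b_j>0$, with $b_0=1$, such that
$$\sum_{|j|\le r}(-1)^jb_jf(y_j)=0\qquad\text{for all }f\in V(P^\sharp).$$
This space is invariant under $t\mapsto-t$, so $b_{-j}=b_j$. The function $G(\lambda)=\sum(-1)^jb_je^{\lambda y_j}$ vanishes at the $2r$ exponents of $P^\sharp$. By Lemma 2, these are exactly its zeros in $|\operatorname{Im}\lambda|<\pi$, multiplicities included. Hence $g(\omega)=G(i\omega)$ has the required form, vanishes at the $\omega_k$, and does not change sign on $[0,\pi]$.

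To find its sign, fix $\omega^*\in(0,\pi)$ with $P(-e^{i\omega^*})\ne0$. Deform the $y_j$ linearly to $y_j=j$. The value $g(\omega^*)$ varies continuously and never vanishes. At the end it is, by (4), a positive multiple of $|P(-e^{i\omega^*})|^2$. □

*Proof of Theorem 4:* Put $r=\delta(\omega_1,\dots,\omega_q)$, so that $2\le r\le n-1$. A positive polynomial $R\prod F_{\omega_k}$ stays positive when the $\omega_k$ move slightly. We can thus choose $h>1$ with $h\Omega\subset[0,\pi)$ and $\delta(h\omega_1,\dots,h\omega_q)\le r$. After rescaling, Lemma 3 applies to points with gaps at most $h$ and gives $g\ge0$ on $\Omega$.

Suppose that $x\ne x_o$ is a solution. Then
$$f(t)=\sum_{\omega\in\Omega}\big(x(\omega)-x_o(\omega)\big)\cos\omega t$$
is not identically zero and vanishes at every $t_j$. Put $z_0=0$, and list the positive zeros of $f$ as $z_1\le z_2\le\dots$, writing those of odd order once and those of even order twice. Then $z_j\le t_j\le j$ for $j\le r$, and $z_0,\dots,z_r$ is admissible by Lemma 1(i).

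The weak sign of $f$ alternates along the intervals $I_j=[z_j,z_{j+1}]$, $0\le j\le r$, where the last interval is a half-line if there is no further zero. The interval $I_0$ is not a single point, and no two consecutive intervals are single points.

Lemma 1(ii), applied to $z_1,\dots,z_r$, gives $y_j\in I_j$ for $1\le j\le r$, with gaps at most 1. Also $y_1\le1$, because $z_k\le k$. Move each $y_j$ slightly into the interior of $I_j$ when that interior is non-empty, and put $y_0=0$. These points are strictly increasing and have gaps at most $h$. If $f>0$ inside $I_0$, insert an interior point of $I_0$, discard $y_r$, and renumber.

In either case $(-1)^jf(y_j)\le0$ for all $j$. At least one of these inequalities is strict, since $r\ge2$. With $g$ from Lemma 3,
$$0>\sum_{j=0}^r(-1)^ja_jf(y_j)=\sum_{\omega\in\Omega}\big(x(\omega)-x_o(\omega)\big)g(\omega)=\sum_{\omega\in\Omega}x(\omega)g(\omega)\ge0,$$
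a contradiction. □

### 4.2. Comments

• By (7), the explicit condition
$$n\ge1+\sum_{k=1}^q\Big(\Big\lfloor\frac\pi{\pi-\omega_k}\Big\rfloor+1\Big)\tag{8}$$
is sufficient. Only the active frequencies enter it. The other columns may lie anywhere below $\pi$.

• For signed weights, suppose that a combination of cosines with distinct frequencies $\omega_1,\dots,\omega_p$ vanishes on a scheme. Being even, it vanishes on the admissible multiset $-t_{n-1},\dots,-t_1,0,0,t_1,\dots,t_{n-1}$. By Theorem 3, the columns $s(\omega_1),\dots,s(\omega_p)$ are independent whenever
$$2n\ge\delta(\omega_1,\dots,\omega_p).\tag{9}$$

• No frequency grid is needed. The proof of Theorem 4 is unchanged if $x$ is any finite non-negative measure with compact support in $[0,\pi)$.

## 5. THE NUMBER OF SAMPLES

### 5.1. Upper bound

The rounding in (8) can cost a constant per frequency. To remove it we treat many frequencies together, using the following result.

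**Proposition** (De Angelis [14]; see also [15])**:** Let $p(z)=p_0+\dots+p_kz^k$ be real, with $p_0,p_1,p_{k-1},p_k>0$. Suppose that $|p(z)|<p(|z|)$ for every complex $z\notin[0,\infty)$. Then some power of $p$ has all its coefficients strictly positive. □

The idea of applying this to a discretized potential is due to Bergweiler and Eremenko [15]. The potential below comes from the study of extremal cases of Obrechkoff's inequality [16]. We give the details because we need prescribed roots exactly.

**Lemma 4:** For $\omega\in[0,\pi)$ and $\varepsilon>0$, there is an integer $M\ge1$ with $\delta(F_\omega^M)\le(w(\omega)+2\varepsilon)M$.

*Proof:* If $\omega<\pi/2$, then $F_\omega$ is already positive. Otherwise put $\beta=\pi-\omega$ and $d=\pi/\beta\ge2$, and define
$$u(z)=\begin{cases}\log|1+z^d|,&|\arg z|\le2\beta,\\ \log(1+|z|^d),&2\beta\le|\arg z|\le\pi.\end{cases}$$
The two expressions and their first derivatives agree on the separating rays. So $u$ is subharmonic, and clearly $u(z)\le u(|z|)$.

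Its Riesz measure consists of unit masses at $\zeta_0=e^{i\beta}$ and $\bar\zeta_0$, and a symmetric absolutely continuous part on $|\arg z|\ge2\beta$. Let $\mu$ be the upper half of that part. Then
$$\mu\{|\zeta|\le\rho\}=\frac{d-2}{2}\cdot\frac{\rho^d}{1+\rho^d}.$$
Thus $\mu$ has mass $(d-2)/2$, and $|\zeta|+|\zeta|^{-1}$ is $\mu$-integrable. The logarithmic potential of the Riesz measure, minus $u$, is harmonic and bounded above, hence constant.

For $\zeta=\rho e^{i\gamma}$ with $\beta\le\gamma\le\pi$, put $G_\zeta(z)=(z-\zeta)(z-\bar\zeta)$. In particular $G_{\zeta_0}=F_\omega$. With $z=re^{i\theta}$ and $s=\log(r/\rho)$, a direct calculation gives
$$\frac{|G_\zeta(z)|^2}{G_\zeta(r)^2}=1+\tau H_\zeta,\qquad\frac{|1+z|^2}{(1+r)^2}=1-2\tau,$$
where
$$\tau=\frac{r(1-\cos\theta)}{(1+r)^2},\qquad H_\zeta=\frac{(1+r)^2}{r}\cdot\frac{2\cosh s\cos\gamma-1-\cos\theta}{(\cosh s-\cos\gamma)^2}.$$
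The function $H_\zeta$ extends continuously to the compact set $\mathcal S=[0,\infty]\times[0,\pi]$ of pairs $(r,\theta)$. Its values at $r=0$ and $r=\infty$ do not depend on $\theta$. With $C$ depending only on $\beta$,
$$|H_\zeta|\le C(\rho+\rho^{-1}),\qquad|\tau H_\zeta|\le C(1-\cos\theta).\tag{10}$$

Set $K_\zeta=\tau^{-1}\log(1+\tau H_\zeta)$, with $K_\zeta=H_\zeta$ where $\tau=0$. This is a continuous map $\mathcal S\to[-\infty,\infty)$, and $K_\zeta\le H_\zeta$. We have
$$K_{\zeta_0}+\int K_\zeta\,d\mu(\zeta)\le0\quad\text{on }\mathcal S.\tag{11}$$
Indeed, where $\tau>0$ the left side equals $2(u(z)-u(r))/\tau$. By (10) and dominated convergence, it is continuous on $[0,\infty]\times[0,\theta_0]$ for some $\theta_0>0$. At $r=0,\infty$ it does not depend on $\theta$. These two facts cover the points where $\tau=0$.

By (10), (11) and monotone convergence, every point of $\mathcal S$ has a neighborhood $U$ with
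$$\sup_UK_{\zeta_0}+\int\sup_UK_\zeta\,d\mu<\varepsilon.$$
Take a finite subcover. Draw $\zeta_1,\zeta_2,\dots$ independently from the normalized measure $\mu$, and put $J=\lfloor M(d-2)/2\rfloor$. No points are drawn if $d=2$. The strong law of large numbers, applied to each of the finitely many suprema, shows that almost surely, for large $M$,
$$MK_{\zeta_0}+\sum_{j=1}^JK_{\zeta_j}<\varepsilon M\quad\text{on }\mathcal S.$$
Hence the polynomial
$$p(z)=(1+z)^{\lceil\varepsilon M\rceil}F_\omega(z)^M\prod_{j=1}^JG_{\zeta_j}(z)$$
satisfies $|p(z)|^2\le p(r)^2e^{-\varepsilon M\tau}$. It is monic and strictly positive on $[0,\infty)$. Taking $z=-r$ and letting $r\to0$ and $r\to\infty$ shows that its second and next-to-last coefficients are strictly positive.

By the Proposition, some power $p^N$ is positive. Since $\deg p\le(d+2\varepsilon)M$ for large $M$, the lemma holds with $MN$ in place of $M$. □

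**Lemma 5:** For $\sigma<\pi$ and $\varepsilon>0$, there is a constant $C(\sigma,\varepsilon)$ such that, for all $q$ and all $\omega_1,\dots,\omega_q\in[0,\sigma]$,
$$\delta(\omega_1,\dots,\omega_q)\le\sum_k\big(w(\omega_k)+\varepsilon\big)+C(\sigma,\varepsilon).$$

*Proof:* For each $\omega\in[0,\sigma]$, Lemma 4 gives a positive polynomial $RF_\omega^M$ of degree at most $(w(\omega)+\varepsilon/2)M$. It stays positive when the $M$ copies of $\omega$ are replaced by arbitrary frequencies from a small neighborhood of $\omega$. We may also assume that $w\ge w(\omega)-\varepsilon/2$ on that neighborhood.

Cover $[0,\sigma]$ by finitely many such neighborhoods and assign each $\omega_k$ to one containing it. Within each neighborhood, form as many groups of the corresponding size $M$ as possible. A group contributes at most the sum of its values $w(\omega_k)+\varepsilon$ to $\delta$. The number of frequencies left over is bounded in terms of $\sigma$ and $\varepsilon$, and (7) applies to them. □

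### 5.2. Lower bound

The obstruction is a cluster of frequencies near $\sigma$ that imitates an oscillation of frequency $\pi$ for a long time.

**Lemma 6:** Let $0<\sigma<\pi$, $0<\varepsilon<1/2$ and $0<c<\pi/(\pi-\sigma)$. For all large $q$, with $n=\lceil cq\rceil$, there are instants $t_0=0$, $|t_j-j|<\varepsilon$, and at most $2q$ distinct frequencies in $(0,\sigma]$ whose columns (1) are linearly dependent.

*Proof:* Put $\beta=\pi-\sigma$, and choose $\eta>0$ with $(1+\eta)(1+2\eta)\beta c<\pi$. Let $X=(1+\eta)n$. For fixed $a,K>0$, define
$$E_a(t)=\prod_{|k|\le X/a}\big(Ka+i(t-ka)\big).$$
This is a real polynomial in $it$, with no real zero and with $E_a(0)>0$. The derivative of its argument is
$$\sum_{|k|\le X/a}\frac{Ka}{(t-ka)^2+K^2a^2}.$$
By Poisson summation, the sum over all integers $k$ equals
$$\frac\pi a\Big(1+2\sum_{j\ge1}e^{-2\pi Kj}\cos\frac{2\pi jt}a\Big).$$
For $|t|\le n$, the omitted terms add up to $K/(X-t)+K/(X+t)+O(n^{-2})$. Integrating,
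$$\Big|\arg E_a(t)-\frac{\pi t}a+K\log\frac{X+t}{X-t}\Big|\le\sum_{j\ge1}\frac{e^{-2\pi Kj}}j+O(n^{-1}),\qquad|t|\le n.$$

Choose $a,a'$ with $\pi/a=(1+\eta)\beta$ and $\pi/a'=\eta\beta$, and put $E(t)=E_a(t)E_{a'}(-t)$. The logarithmic terms cancel in $\arg E$. Taking first $K$ and then $n$ large, the phase $\phi(t)=\sigma t+\arg E(t)$ satisfies $|\phi(t)-\pi t|<\pi\varepsilon$ on $[0,n]$.

Write $itE(t)=p(it)$, where $p$ is a real polynomial with $p(0)=0$. The function
$$f(t)=\operatorname{Re}\big(p(it)e^{i\sigma t}\big)=-t\,|E(t)|\sin\phi(t)$$
has opposite signs at $j-\varepsilon$ and $j+\varepsilon$ for $1\le j<n$. For large $q$,
$$D=\deg p\le2(1+\eta)(1+2\eta)\frac{\beta n}\pi+3\le2q-1.$$

Finally, for $\kappa>0$ put
$$f_\kappa(t)=\operatorname{Re}\Big(p\Big(\frac{1-e^{-i\kappa t}}\kappa\Big)e^{i\sigma t}\Big)=\sum_{k=0}^Dc_k\cos\big((\sigma-k\kappa)t\big),\qquad c_k\in\mathbb R.$$
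Then $f_\kappa(0)=0$, and $f_\kappa\to f$ locally uniformly as $\kappa\to0$. For small $\kappa$, the frequencies lie in $(0,\sigma]$ and $f_\kappa$ changes sign in each interval $(j-\varepsilon,j+\varepsilon)$. Take a zero in that interval as $t_j$. □

*Proof of Theorem 1:* Theorem 4 and Lemma 5 give (a), and hence $\limsup N_+/q\le w(\sigma)$. Condition (9), applied to at most $2q$ frequencies, gives the same bound for $N_\pm$. When $\sigma<\pi/2$, every $F_{\omega_k}$ is positive, and these arguments give $N_+\le2q+1$ and $N_\pm\le2q$.

For the lower bounds, note that a dependence among at most $2q$ columns yields two distinct $q$-sparse vectors with the same image. Likewise, the positive and negative parts of a dependence among at most $2q+1$ columns are distinct non-negative vectors with the same image, and one of them is $q$-sparse. Since any $n+1$ columns are dependent, $N_\pm\ge2q$ and $N_+\ge2q+1$, even for regular sampling. This proves (c).

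Now let $\varepsilon'>0$ be small and put $h=1/(1+2\varepsilon')$. Apply Lemma 6 with $h\sigma$ and $\varepsilon'$ in place of $\sigma$ and $\varepsilon$. Multiply the instants by $h$ and divide the frequencies by $h$, which leaves the matrix unchanged. The new frequencies are at most $\sigma$. The new instants have gaps less than 1, so they form a scheme, and they satisfy $|t_j-jh|<\varepsilon'$. Thus both $\liminf N_+/q$ and $\liminf N_\pm/q$ are at least $\pi/(\pi-h\sigma)$. Letting $\varepsilon'\to0$ proves (3) and (b). □

## 6. CONCLUSIONS

Recovery by (LP+), with no separation condition and no dependence on the size of the dictionary, persists for every scheme in the sense of Section 1 and at all frequencies below $\pi$. Asymptotically, a component of frequency $\omega$ costs at most $\max\{2,\pi/(\pi-\omega)\}$ samples. Clustered frequencies and arbitrarily small jitter attain this cost, even if the linear program is replaced by an exhaustive search among sparse vectors.

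These are worst-case statements about exact data, and they give no bound on the amplification of noise. The term $o(q)$ is not explicit, although (8) is explicit for every $q$. The comparison theorem uses sign changes and so concerns real signals. We have not determined the sharp count for complex exponentials whose frequencies are not symmetric.
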